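# Superlinear Hardness of the Local Marginal Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

*We show that an almost-linear time algorithm for the LP relaxation of MAP inference, even with 3 labels, weights 0 and 1, and only inverse-polynomial accuracy, would make $n$ consecutive matrix-vector products as cheap as $n$ independent ones. It would evaluate $n$ steps of a dense non-expansive recurrence in dimension $n$ in matrix multiplication time $n^{\omega+o(1)}$. If that task needs cubic time, then the relaxation, sparse linear programming and two-commodity flow all have exponent at least $3/\omega>1.26$. This hypothesis is new, and is a numerical counterpart of the NFA Acceptance hypothesis. From the NFA Acceptance hypothesis itself, the same method gives exponent above $1.26$ for sparse linear equations over any fixed prime field, including XOR-SAT.*

## 1. Introduction

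The pairwise *min-sum problem* asks for a labeling of the nodes of a graph that minimizes a sum of unary and pairwise weights. Its LP relaxation optimizes over the *local marginal polytope*. With 2 labels, the relaxation reduces to maximum flow [8], which takes almost-linear time [11]. With 3 labels, Průša and Werner [19] proved that it is as hard as any linear program, and they took this as evidence against a very fast algorithm.

That evidence is only as good as the evidence that linear programming is hard. After the progress on flows, one may hope that every well-scaled LP with $N$ non-zero coefficients can be solved to accuracy $\varepsilon$ in time $N^{1+o(1)}\log^{O(1)}(1/\varepsilon)$. The hardness results known to us [4, 14, 17, 18, 20] do not speak against this hope independently, because they assume that linear programs, linear systems or rank problems are hard to begin with.

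We reduce from a problem in which nothing has to be solved or optimized. It consists in running the recurrence

$$\mathbf x^*_0=\mathbf 0,\qquad \mathbf x^*_t=|\mathbf M\mathbf x^*_{t-1}+\mathbf b_t|,\qquad t=1,\dots,n. \tag{1}$$

Here $\mathbf M$ is a dense $n\times n$ matrix with $\|\mathbf M\|\le1$, the vectors satisfy $\sum_t\|\mathbf b_t\|\le1$, and the absolute value is taken componentwise. Norms are Euclidean or spectral, and $n\ge2$. The data have *precision* $c$ if all entries are integer multiples of $2^{-\lceil c\log_2n\rceil}$. The *result* is the first component $x^*_{n1}$ of $\mathbf x^*_n$. Let $\omega$ be the matrix multiplication exponent, so that $\omega<2.372$ [1].

**Theorem 1.** *For every $c\ge1$ and $\omega'>\omega$ there is $c'$ with the following property. From a recurrence (1) and a threshold $\theta\in[0,1]$, both of precision $c$, one can construct in time $O(n^{\omega'})$ a min-sum problem with 3 labels and weights in $\{0,1\}$ whose LP relaxation has value $0$ if $x^*_{n1}\ge\theta$, and value at least $n^{-c'}$ if $x^*_{n1}\le\theta-n^{-c}$.*

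Define two exponents, allowing bounded-error randomized algorithms on a word RAM:

- $\beta$ is the infimum of $e$ such that, for every fixed $c$, the result of a recurrence of precision $c$ can be computed within $n^{-c}$ in time $O(n^e)$.
- $\tau$ is the infimum of $e$ such that, for every fixed $c$, the LP value of a min-sum problem of size $N$, with 3 labels and weights in $\{0,1\}$, can be computed within $N^{-c}$ in time $O(N^e)$.

**Theorem 2.** $\tau\ge\beta/\omega$.

Thus the relaxation has no almost-linear algorithm if $\beta>\omega$. Direct evaluation gives $\beta\le3$, and we know of nothing better.

The method also applies to linear equations. The *NFA Acceptance hypothesis* of Bringmann, Grønlund, Künnemann and Larsen [9] says, in its dense case, that deciding whether an $n$-state nondeterministic automaton over a fixed alphabet accepts a word of length $n$ needs time $n^{3-o(1)}$. We use it for randomized algorithms. Let $\omega_p<2.372$ be the matrix multiplication exponent over $\mathbb F_p$.

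**Theorem 3.** *Fix a prime $p$. Under the NFA Acceptance hypothesis, solvability of $N$ linear equations over $\mathbb F_p$, each in at most three unknowns, cannot be decided in time $O(N^e)$ for any $e<3/\omega_p$.*

Theorems 1 and 2 are unconditional, but the assumption $\beta>\omega$ is introduced here. We have not been able to derive it from the NFA Acceptance hypothesis. It is discussed in §3.

The idea is that the $n$ products in (1) depend on each other, so an evaluator cannot batch them, whereas a system of constraints has no order of evaluation. It can treat all states as unknowns and relate them through one fast matrix multiplication. Checking a *guessed* computation by fast matrix multiplication is known from subcubic certificates [12]; see also [9]. The new step is to make the check a sparse and numerically stable linear program, so that the solver does the guessing.

We also borrow three devices: writing a time evolution as one linear system, as in [15]; the convex gap function of monotone complementarity [13]; and the approximation of a square by repeated folding [7, 21]. The constructions in §4.1 adapt those of [19].

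## 2. The local marginal polytope

Let $(V,E)$ be an undirected graph, whose nodes are called *objects*, and let $K=\{1,2,3\}$ be the set of *labels*. A min-sum problem assigns weights $g_u(k)$ to labels of objects, and weights $g_{uv}(k,\ell)=g_{vu}(\ell,k)$ to label pairs on edges. Its *size* is $N=|V|+|E|$.

A point $\boldsymbol\mu$ of the local marginal polytope consists of a probability distribution $\mu_u$ on $K$ for each object, and a distribution $\mu_{uv}$ on $K\times K$ with marginals $\mu_u,\mu_v$ for each edge. Its *cost* is

$$\sum_{u\in V}\sum_k g_u(k)\mu_u(k)+\sum_{\{u,v\}\in E}\sum_{k,\ell}g_{uv}(k,\ell)\mu_{uv}(k,\ell).$$

The *LP value* is the least cost. For $S\subseteq K$ we write $\mu_u(S)=\sum_{k\in S}\mu_u(k)$.

## 3. The input recurrence

Recurrence (1) is a recurrent neural network with a norm-preserving activation, as considered in [3]. It contains the linear recurrences

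$$\mathbf z_t=\mathbf D_t\mathbf M\mathbf z_{t-1},\qquad\|\mathbf z_0\|\le1, \tag{2}$$

where the $\mathbf D_t$ are arbitrary diagonal sign matrices. Indeed, take $\mathbf b_1=\mathbf M\mathbf z_0+\mathbf D_1\mathbf 1$ and $\mathbf b_t=\mathbf D_t\mathbf 1-\mathbf M\mathbf 1$ for $t>1$. Then $\mathbf x^*_t=\mathbf z_t+\mathbf 1$ for $t\ge1$, and it remains to scale all $\mathbf b_t$ by a common power of two. For orthogonal $\mathbf M$, the state of (2) never forgets its past. The changing signs prevent repeated squaring.

A truly subcubic algorithm would have to look ahead, unless the online matrix-vector hypothesis [16] fails. To see this, take a 0/1 matrix $\mathbf A$ and 0/1 vectors $\mathbf v_1,\dots,\mathbf v_n$. With a power of two $P\in[n,2n)$, put

$$\mathbf M=\begin{bmatrix}\mathbf 0&\mathbf 0\\ \mathbf A/P&\mathbf 0\end{bmatrix},\qquad \mathbf b_{2t-1}=P^{-2}\begin{bmatrix}\mathbf v_t\\ \mathbf 0\end{bmatrix},\qquad\mathbf b_{2t}=\mathbf 0 .$$

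The lower half of $\mathbf x^*_{2t}$ is $P^{-3}\mathbf A\mathbf v_t$. Hence an algorithm that reports each state before reading the next input multiplies matrices by vectors online. This supports our assumption but does not prove it.

We now prepare three estimates. The true states satisfy $\|\mathbf x^*_t\|\le1$. Consider unknown vectors $\mathbf x_1,\dots,\mathbf x_n\in[-1,1]^n$, put $\mathbf x_0=\mathbf 0$, and define

$$\mathbf u_t=\mathbf M\mathbf x_{t-1}+\mathbf b_t,\qquad G(\mathbf x)=\sum_{t=1}^n\big(\|\mathbf x_t\|^2-\|\mathbf u_t\|^2\big).$$

The inequalities $\mathbf x_t\ge|\mathbf u_t|$ and $G(\mathbf x)\le0$ together force (1). The first lemma shows that they do so stably. Throughout, $\delta=2^{-m}$ for a positive integer $m$ chosen in §4.2.

**Lemma 4.** *If $\mathbf x_t\ge|\mathbf u_t|-\delta\mathbf 1$ for all $t$ and $G(\mathbf x)\le25n^4\delta$, then $\|\mathbf x_n-\mathbf x^*_n\|\le6n^4\sqrt\delta$.*

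*Proof.* The function $G$ is a sum of $n^2$ terms $x^2-u^2$, where $x\ge|u|-\delta$ and $|u|\le\sqrt n+1\le2n$. If $|u|\ge\delta$, the term is at least $-2\delta|u|$. Otherwise it is at least $-\delta^2$. So every term is at least $-4n\delta$, and consequently at most $29n^4\delta$.

Let $r=x-|u|$. Then $r\ge-\delta$, and $r>0$ implies $r^2\le x^2-u^2$. Hence $|r|\le6n^2\sqrt\delta$. Neither $\mathbf M$ nor the absolute value increases distances, so

$$\|\mathbf x_t-\mathbf x_t^*\|\le\|\mathbf x_{t-1}-\mathbf x^*_{t-1}\|+6n^{5/2}\sqrt\delta .$$

Summing over $t$ proves the claim. □

The individual terms of $G$ need not be convex, but their sum is. Regrouping gives

$$G(\mathbf x)=\|\mathbf x_n\|^2+\sum_{t=1}^{n-1}\mathbf x_t^\top(\mathbf I-\mathbf M^\top\mathbf M)\mathbf x_t-L(\mathbf x), \tag{3}$$

where $L(\mathbf x)=\sum_t(2\mathbf b_t^\top\mathbf M\mathbf x_{t-1}+\|\mathbf b_t\|^2)$ is affine.

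We need the quadratic part as a sum of squares. Let $\mathbf A_0=\mathbf M^\top\mathbf M$. Obtain $\mathbf A_{k+1}$ by rounding the entries of $(1-\delta)\mathbf A_k^2$ towards zero to multiples of $2^{-\lceil\log_2(n/\delta)\rceil}$. All these matrices are symmetric.

**Lemma 5.** $\displaystyle\Big\|\mathbf I-\mathbf M^\top\mathbf M-\sum_{k=0}^{m-1}2^{-k-1}(\mathbf I-\mathbf A_k)^2\Big\|\le4\delta.$

*Proof.* Each rounding error has norm at most $\delta$. By induction, $\|\mathbf A_k\|\le1$ and $\|\mathbf A_{k+1}-\mathbf A_k^2\|\le2\delta$. Iterate the identity

$$\mathbf I-\mathbf A_k=\tfrac12(\mathbf I-\mathbf A_k)^2+\tfrac12(\mathbf I-\mathbf A_{k+1})+\tfrac12(\mathbf A_{k+1}-\mathbf A_k^2).$$

The matrix in the statement then equals

$$2^{-m}(\mathbf I-\mathbf A_m)+\sum_{k<m}2^{-k-1}(\mathbf A_{k+1}-\mathbf A_k^2).$$

Each of these two parts has norm at most $2\delta$. □

Let $y_j(\mathbf x)$ range over the following linear forms, with coefficients $w_j$:

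- the components of $\mathbf x_n$, with $w_j=1$;
- the components of $(\mathbf I-\mathbf A_k)\mathbf x_t/(2n)$ for $0\le k<m$ and $1\le t<n$, with $w_j=4n^22^{-k-1}$.

Then $|y_j(\mathbf x)|\le1$ and $\sum_jw_j\le4n^4$. By (3) and Lemma 5,

$$\Big|\,G(\mathbf x)+L(\mathbf x)-\sum_jw_jy_j(\mathbf x)^2\Big|\le4n^2\delta. \tag{4}$$

The last lemma replaces a square by $2m$ linear inequalities.

**Lemma 6.** *For $y_0,\dots,y_m\in[-1,1]$, let $q=\sum_{k=1}^m4^{-k}(1+2y_k)$ and consider the inequalities*

$$\tfrac12(1+y_k)\pm y_{k-1}\ge0,\qquad k=1,\dots,m. \tag{5}$$

*Every $y_0$ extends to a solution of (5) with $q\le y_0^2$. Conversely, if no inequality (5) is violated by more than $\delta$, then $y_0^2\le q+4\delta$.*

*Proof.* Put $a_k=\frac12(1+y_k)\in[0,1]$, so that $a_k^2=\frac14(1+2y_k)+\frac14y_k^2$. The choice $y_k=2|y_{k-1}|-1$ gives $a_k=|y_{k-1}|$, and hence $y_0^2=q+4^{-m}y_m^2$.

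Conversely, $|y_{k-1}|\le a_k+\delta$ implies $y_{k-1}^2\le a_k^2+2\delta$. Iterating gives $y_0^2\le q+4^{-m}+\frac83\delta\le q+4\delta$. □

## 4. Encoding

This section proves Theorems 1 and 2. We pass from the recurrence to a system of linear inequalities, then to a circuit that evaluates them, and finally to a min-sum problem.

A *linear circuit* has input nodes, a node with the constant 1, and gates that add or subtract two earlier nodes. Some nodes are marked as outputs. Its size is the number of nodes, and its depth is the length of a longest path.

### 4.1. Elementary constructions

We say that object $u$ *holds* the number $2\mu_u(1)-1\in[-1,1]$. Weights not mentioned below are zero.

LINK between $(u,S)$ and $(v,T)$, where $S,T\subseteq K$, adds an object $e$ adjacent to $u$ and $v$. We put $g_{ue}(k,\ell)=1$ when exactly one of $k\in S$ and $\ell=1$ holds, and define $g_{ve}$ likewise from $T$. For two events of probabilities $a$ and $b$, the least probability that exactly one occurs is $|a-b|$. So for given $\mu_u,\mu_v$, the least cost of the link is $|\mu_u(S)-\mu_v(T)|$.

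ONE at $u$ sets $g_u(2)=g_u(3)=1$. Its cost is $1-\mu_u(1)$.

NEGATION from $u$ to $v$ links $(u,\{2,3\})$ to $(v,\{1\})$.

AVERAGE from $u,u'$ to $v$ adds objects $h,h',w$ and seven links:

- $(u,\{1\})$ to $(h,\{1,2\})$, and $(u',\{1\})$ to $(h',\{1,2\})$;
- each of $(h,\{1\})$ and $(h,\{2\})$ to $(w,\{1\})$;
- each of $(h',\{1\})$ and $(h',\{2\})$ to $(w,\{2\})$;
- $(w,\{1,2\})$ to $(v,\{1\})$.

Write $a=\mu_u(1)$ and $a'=\mu_{u'}(1)$. By the triangle inequality, the cost is at least $|\mu_v(1)-\frac12(a+a')|$. When this difference vanishes, cost zero is attained by

$$\mu_h=(\tfrac a2,\tfrac a2,1-a),\quad \mu_{h'}=(\tfrac{a'}2,\tfrac{a'}2,1-a'),\quad\mu_w=(\tfrac a2,\tfrac{a'}2,1-\tfrac{a+a'}2).$$

TEST of $v$ against $o$ adds the edge $\{o,v\}$ with $g_{ov}(1,2)=g_{ov}(1,3)=1$. Its least cost is $\max\{0,\mu_o(1)-\mu_v(1)\}$.

**Lemma 7.** *From a linear circuit of size $S$ and depth $d\ge1$ one can construct, in time $O(Sd)$, a min-sum problem with weights in $\{0,1\}$ whose LP value $\gamma$ has two properties.*

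1. *If some inputs in $[-1,1]$ make all outputs non-negative, then $\gamma=0$.*
2. *Some inputs in $[-1,1]$ make all outputs at least $-6\cdot2^d\gamma$.*

*Proof.* First rewrite the circuit using only negations and averages. Create a zero node $o$ as the average of $1$ and $-1$. A node of depth $\ell$ and value $f$ will be represented by a node of value $2^{-\ell}f$. To obtain it, bring both arguments to the scale $2^{1-\ell}$ by averaging with $o$, negate one of them if necessary, and take their average. The new circuit has $O(Sd)$ nodes, all with values in $[-1,1]$.

Create an object for each node, connect the objects by ONE, NEGATION and AVERAGE, and TEST each output against $o$. Property 1 follows by letting every object hold the value of its node.

For property 2, take an optimal $\boldsymbol\mu$ and evaluate the new circuit on the numbers held by the input objects. Write the value of node $v$ as $2p_v-1$. Negation and averaging do not increase the maximum error. By induction in topological order, $|p_v-\mu_v(1)|$ is at most the total cost of the constructions up to $v$, hence at most $\gamma$. For an output $v$,

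$$p_v\ge\mu_v(1)-\gamma\ge\mu_o(1)-2\gamma\ge\tfrac12-3\gamma .$$

Undoing the scaling gives the claim. □

### 4.2. The algorithm

Choose the least $m$ such that $\delta=2^{-m}$ satisfies

$$6n^4\sqrt\delta+\delta<n^{-c}. \tag{6}$$

Thus $m=O(\log n)$. Compute $\mathbf A_0,\dots,\mathbf A_{m-1}$. For each form $y_j(\mathbf x)$, introduce unknowns $y_{j1},\dots,y_{jm}\in[-1,1]$, put $y_{j0}=y_j(\mathbf x)$, and define $q_j$ as in Lemma 6. The system to be encoded is

$$\mathbf x_t\pm\mathbf u_t\ge\mathbf 0\qquad\text{for all }t, \tag{7a}$$

$$\tfrac12(1+y_{jk})\pm y_{j,k-1}\ge0\qquad\text{for all }j,k, \tag{7b}$$

$$4n^2\delta+L(\mathbf x)-\sum_jw_jq_j\ge0, \tag{7c}$$

$$x_{n1}-\theta\ge0. \tag{7d}$$

**Lemma 8.** *If $x^*_{n1}\ge\theta$, then (7) has a solution with all unknowns in $[-1,1]$. If $x^*_{n1}\le\theta-n^{-c}$, then every choice of the unknowns in $[-1,1]$ violates some inequality by more than $\delta$.*

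*Proof.* In the first case take $\mathbf x=\mathbf x^*$, so that $G(\mathbf x)=0$. Choose the $y_{jk}$ by Lemma 6 so that $q_j\le y_j(\mathbf x)^2$. Then (7c) follows from (4), and the other inequalities are immediate.

Now suppose that no inequality is violated by more than $\delta$. By (4), Lemma 6 and (7c),

$$G(\mathbf x)\le\sum_jw_j(q_j+4\delta)-L(\mathbf x)+4n^2\delta\le(16n^4+8n^2+1)\delta\le25n^4\delta .$$

Lemma 4, (7d) and (6) give $x^*_{n1}\ge\theta-\delta-6n^4\sqrt\delta>\theta-n^{-c}$. □

The algorithm builds a linear circuit for the left-hand sides of (7) and applies Lemma 7 to it.

### 4.3. The length of the encoding

Written out, (7) can have order $n^3$ non-zero coefficients or more. However, its dense parts are only the products $\mathbf M\mathbf X$ and $\mathbf A_k\mathbf X$, where $\mathbf X$ is the matrix with columns $\mathbf x_0,\dots,\mathbf x_{n-1}$.

**Lemma 9.** *Fix $\omega''>\omega$. Given an integer $n\times n$ matrix $\mathbf A$ with entries of magnitude $n^{O(1)}$, one can construct a linear circuit for $\mathbf X\mapsto H\mathbf A\mathbf X$, where $H=n^{O(1)}$ is a positive integer. The depth is $O(\log n)$, and the size and construction time are $n^{\omega''}\log^{O(1)}n$. The same holds over $\mathbb F_p$, with $H=1$, for $\omega''>\omega_p$.*

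*Proof.* For some constant $k$ there is a bilinear algorithm over $\mathbb Q$ that multiplies $k\times k$ matrices with $r\le k^{\omega''}$ multiplications. After clearing denominators, it has integer coefficients and computes $h$ times the product, for a positive integer $h$. Pad the matrices with zeros and apply it recursively to depth $\ell=\lceil\log_kn\rceil$. This computes $H\mathbf A\mathbf X$ with $H=h^\ell$.

The recursion forms $r^\ell=O(n^{\omega''})$ linear forms in $\mathbf A$ and as many in $\mathbf X$. It multiplies them in pairs and combines the products linearly. Each of its $O(\ell)$ linear layers has constant depth and $O(r^\ell)$ gates.

The forms in $\mathbf A$ are known integers of $O(\log n)$ bits, which we compute in advance. Multiplying a node by such an integer takes $O(\log n)$ gates, by doubling and adding. Every path meets at most one such multiplication, so the depth is $O(\log n)$.

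Over $\mathbb F_p$, start from a bilinear algorithm over that field. □

*Proof of Theorem 1.* Choose $\omega<\omega''<\omega'$. The matrices $\mathbf A_k$ have entries of $O(\log n)$ bits and are obtained by $O(\log n)$ matrix products. Apply Lemma 9 to integer multiples of $\mathbf M,\mathbf A_0,\dots,\mathbf A_{m-1}$.

Each left-hand side in (7a), (7b) and (7d) is an affine combination of a constant number of unknowns and outputs of these circuits. That of (7c) has $O(n^2m^2)$ terms, which we add in a balanced tree. All coefficients have magnitude $n^{O(1)}$ and a common denominator $n^{O(1)}$. We obtain a circuit of size $n^{\omega''}\log^{O(1)}n$ and depth $d=O(\log n)$, whose outputs are positive integer multiples of the left-hand sides of (7).

Apply Lemmas 7 and 8. If $x^*_{n1}\ge\theta$, the LP value is zero. If $x^*_{n1}\le\theta-n^{-c}$, it exceeds $\delta/(6\cdot2^d)=n^{-O(1)}$. □

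*Proof of Theorem 2.* Use Theorem 1 with $c+1$ in place of $c$. The instances have size $N$ with $n\le N=O(n^{\omega'})$. Computing the LP value within $N^{-c'-2}$ distinguishes the two cases. Bisection on $\theta$ then finds the result within $2n^{-c-1}\le n^{-c}$, using $O(\log n)$ instances. For a randomized solver, repeat each call $O(\log n)$ times and take the median. Hence $\beta\le\tau\omega'$ for every $\omega'>\omega$. □

## 5. Reducing a linear recurrence to sparse linear equations

When the recurrence is linear, no inequalities are needed. Each gate of Lemma 9 becomes one unknown and one equation.

*Proof of Theorem 3.* Let the automaton have states $1,\dots,n$, initial state 1 and accepting set $F$. For each letter $a$, let $\mathbf B_a$ be the 0/1 matrix whose entry $(i,j)$ indicates a transition from $j$ to $i$ on $a$. Let the word be $a_1\dots a_n$.

Take the smallest field $\mathbb F_{p^s}$ with at least $3n$ elements. Choose diagonal matrices $\mathbf R_1,\dots,\mathbf R_n$ with independent uniform diagonal entries from this field, and consider

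$$\mathbf z_0=\mathbf e_1,\qquad\mathbf z_t=\mathbf R_t\mathbf B_{a_t}\mathbf z_{t-1}. \tag{8}$$

The sum $Z=\sum_{i\in F}z_{ni}$ is a polynomial of degree at most $n$ in the random entries. An accepting run $1,i_1,\dots,i_n$ contributes the monomial $\prod_t(\mathbf R_t)_{i_ti_t}$, and different runs give different monomials. So $Z=0$ if the word is rejected. If it is accepted, the Schwartz–Zippel lemma gives $Z\ne0$ with probability at least $2/3$.

Treat the $s$ coordinates over $\mathbb F_p$ of every $z_{ti}$ as unknowns. The matrices $\mathbf B_a$ act on each coordinate separately. For each letter and coordinate, Lemma 9 expresses all products $\mathbf B_a\mathbf z_0,\dots,\mathbf B_a\mathbf z_{n-1}$ by equations in at most three unknowns. Multiplication by an entry of $\mathbf R_t$ is an $\mathbb F_p$-linear map and takes $O(s^2)$ such equations. Impose (8). The resulting system has exactly one solution, by induction on $t$.

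Finally, impose $Z=0$ using partial sums. The system is solvable if and only if $Z=0$. As $s=O(\log n)$, its size and construction time are $O(n^{\omega'})$ for any fixed $\omega'>\omega_p$. An $O(N^e)$ solver with $1\le e<3/\omega_p$ would therefore decide acceptance in truly subcubic time. □

Over the reals, the same construction is well conditioned.

**Theorem 10.** *Fix $c$ and $\omega'>\omega$. From a recurrence (2) of precision $c$ one can construct, in time $O(n^{\omega'})$, a non-singular integer linear system whose solution contains $\mathbf z_0,\dots,\mathbf z_n$. It has at most three non-zero coefficients per row, and its entries and condition number are $n^{O(1)}$.*

*Proof.* Let $P=2^{\lceil c\log_2n\rceil}$. Apply Lemma 9 to $P\mathbf M$, with input columns $\mathbf z_0,\dots,\mathbf z_{n-1}$, and let $d$ be the depth. The unknowns are the $\mathbf z_t$ and the gates. Write one equation per gate, and prescribe $P\mathbf z_0$. For $t\ge1$, equate $HP\mathbf z_t$ with $\mathbf D_t$ times the output column belonging to $\mathbf z_{t-1}$. This system is square, and (2) gives a solution.

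Replace its right-hand side by any vector with entries in $[-1,1]$. In any solution, each gate differs by at most $2^d-1$ from its exact value on the inputs. Hence

$$\|\mathbf z_0\|\le\sqrt n,\qquad\|\mathbf z_t\|\le\|\mathbf z_{t-1}\|+2^d\sqrt n .$$

All states, and then all gates, are bounded by $n^{O(1)}$. So the matrix has trivial kernel, and its inverse has norm $n^{O(1)}$. □

## 6. Consequences

Suppose $\beta>\omega$. Then the LP relaxation takes almost-linear time with 2 labels but not with 3. If $\beta=3$, the exponent for 3 labels is at least $3/\omega>1.26$, and any better bound on $\omega$ raises this number. Some hypotheses asserting an exact exponent were refuted recently [2], so it matters that the separation needs only $\beta>\omega$.

The relaxation is itself a sparse LP with coefficients $0,\pm1$ and variables in $[0,1]$. Under the same assumption, such programs cannot be solved in time $N^{1+o(1)}\log^{O(1)}(1/\varepsilon)$, or even in time $N^{1+o(1)}\varepsilon^{-o(1)}$. In particular, no message-passing method with almost-linear iterations can always halve the error in the LP value within $N^{o(1)}$ iterations.

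Ding, Kyng and Zhang [14, Theorem 1.1] reduce polynomially bounded LPs to two-commodity flow in nearly linear time, with polynomially bounded capacities and a polynomial loss in accuracy. The averaging circuit of Lemma 7, together with its tests, is such an LP, and its proof tolerates small violations of the constraints. So two-commodity flow at inverse-polynomial accuracy has exponent at least $\beta/\omega$.

The results of [17, 18] rest on the hardness of sparse, polynomially conditioned linear systems. Theorem 10 gives these systems a superlinear lower bound whenever evaluating (2) has exponent greater than $\omega$.

Under the NFA Acceptance hypothesis alone, Theorem 3 excludes almost-linear algorithms for XOR-SAT and for the rank of a sparse matrix over $\mathbb F_p$. It extends to every finite language of hard constraints that does not have bounded width, since each such language simulates three-variable equations over some $\mathbb F_p$ by constant-size gadgets [5, 6].

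It remains open whether the NFA Acceptance hypothesis implies $\tau>1$. Scaling an automaton's matrices to norm one can shrink the signal by a polynomial factor in each step, which exhausts the available accuracy. Other starting points face a different obstacle, in the spirit of [10]. Approximate primal and dual solutions are certificates checkable in nearly linear time, so a deterministic reduction must start from a problem with fast certificates for both answers.
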